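# Single-pass computation of the L-values and the pass complexity of the QLP iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-pass randomized QLP algorithms return the L-values of a low-rank surrogate of the input. We ask whether a stream can deliver the L-values of the input itself. We show that one pass over the rows gives the leading $k\times k$ block of the triangular factor to relative accuracy, for every matrix and in nearly linear memory. We then determine exactly how many sweeps of the QLP iteration can be evaluated in $p$ passes: $4p-2$ for row streams and $2p-1$ for entry streams, or $4p$ and $2p$ if the starting subspace is prescribed. One further sweep requires quadratic memory, for any algorithm and any constant approximation factor. Finally, if the second QR factorization is also pivoted, estimating the first L-value in nearly linear memory takes polynomially many passes.

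## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be a matrix that can be read sequentially but not stored. To choose the rank of an approximation to $A$, one needs estimates of its singular values. Stewart's QLP decomposition [1] obtains them from two column-pivoted QR factorizations (QRCP),
$$AP_0=Q_0R,\qquad R^TP_1=Q_1L^T. \tag{1.1}$$
The diagonal entries of $L$, called the L-values, usually follow the singular values closely. The process can be continued on the transposed triangular factor [2], and we call each QR factorization a *sweep*. Analyses commonly set $P_1=I$ [2, 4], since Stewart found that the second pivoting rarely matters. We do the same, except in Section 5.3.

Wu and Xiang [3] randomized the decomposition, and Ren and Bai [4] gave two single-pass versions. Their Algorithm 3 uses a sketch $\Omega_2A$. Their Algorithm 4 uses $(A\Omega)^TA$, which one pass provides when $A$ arrives by rows. Like other single-pass methods [5, 6], both work with a low-rank surrogate, so their errors depend on the discarded singular values. Yet in the experiments of [4], the leading L-values are about as accurate as the deterministic ones.

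This suggests a question. Can one pass produce the L-values of $A$ itself, to relative accuracy, for every $A$? More generally, how many sweeps is a pass worth? Define $t_*(p)$ as follows.

| $t_*(p)$ | row stream | entry stream |
|---|---|---|
| pivoted start | $4p-2$ | $2p-1$ |
| prescribed start | $4p$ | $2p$ |

**Theorem 1.1.** Let $t\ge2$, $p\ge1$, $0<\varepsilon<1$ and $\alpha\ge1$.

1. If $t\le t_*(p)$, then $p$ passes and $O(\varepsilon^{-2}(m+n)k\log n)$ stored numbers suffice to compute, within a factor $1+\varepsilon$, all diagonal entries and singular values of the leading $k\times k$ block of the $t$-th triangular factor. The pivots, if any, are greedy up to a factor $1+\varepsilon$.
2. If $t>t_*(p)$, then approximating even the first diagonal entry within a factor $\alpha$ in $p$ passes requires $n^2/(C^t\alpha^{20})$ bits on $n\times n$ inputs.
3. If both factorizations in (1.1) are pivoted, approximating the first L-value within a factor $\alpha$ in $p$ passes requires $cn^2/(\alpha^{20}p^{39}\log^2n)$ bits, even for row streams.

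Here $C,c>0$ are absolute constants, and algorithms must succeed with probability $2/3$.

Running the iteration directly gives $p$ sweeps in $p$ passes, or $2p$ sweeps for row streams [7, 8]. Part 1 essentially doubles this by combining known devices: pivoting on a sketch [9], taking the triangular factor of a sketch [10], and evaluating a matrix product from both ends, as is done for Schatten norms [11].

The main work lies in parts 2 and 3. Lower bounds such as [12, 13] concern algorithms restricted to matrix–vector products, whereas ours allow arbitrary computation. Our proof follows the round-by-round method of Nisan and Wigderson [14]. Guruswami and Onak [15] chased sets from two ends and obtained memory bounds $n^{1+\Omega(1/p)}$ for graph problems. Langberg et al. [16] used min-entropy to study matrix chains over $\mathbb F_2$ on a line network. We need a quadratic bound over the reals that tolerates approximation and loses no pass. We obtain it by tracking the volume spanned by conditional copies of a vector.

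Section 2 collects the tools and definitions. Section 3 describes the algorithms and their cost, and Section 4 analyzes their error. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the 2-norm, $\operatorname{vol}(W)=\det(W^TW)^{1/2}$, and $\mathbf 1$ for a vector of ones. Triangular QR factors have nonnegative diagonals. The absolute constants $C,c>0$ may change from line to line.

Differential entropy, mutual information and relative entropy are denoted by $h$, $\mathsf I$ and $\mathrm{KL}$, with natural logarithms. We use their standard properties [17], including Pinsker's inequality and the Donsker–Varadhan inequality
$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q e^f. \tag{2.1}$$

### 2.1 Random matrices

A *sign sketch* is a matrix with $d$ rows and independent entries uniform on $\{\pm d^{-1/2}\}$.

**Lemma 2.1** ([18, Theorem 4.6.1]). Let $U$ have $k$ orthonormal columns, and let $\Phi$ be a sign sketch with $d\ge C\varepsilon^{-2}(k+\ln(1/\delta))$. With probability at least $1-\delta$, all singular values of $\Phi U$ lie in $[1-\varepsilon,1+\varepsilon]$.

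**Lemma 2.2** ([19, Theorem II.13]). Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $x>0$. Each of the events $\|\Gamma\|>\sqrt a+\sqrt b+x$ and $\sigma_b(\Gamma)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$.

**Lemma 2.3.** Let $r\ge p$, and let $W$ be a product of at most $2p-1$ independent $r\times r$ matrices with independent $N(0,1/r)$ entries. Then $\mathbb P(\|W\|>e^3\sqrt p)\le e^{-r/p}$.

*Proof.* Let $q=\lceil r/p\rceil\le 2r/p$, and let $g$ be an independent standard Gaussian vector. Then $\|Wg\|^2/r$ is a product of at most $2p$ independent variables $\chi_r^2/r$. Each has $q$-th moment $\prod_{i<q}(1+2i/r)\le e^{q^2/r}$. Hence $\mathbb E\|Wg\|^{2q}\le r^qe^{4q}$.

Projecting $g$ on the top right singular vector of $W$ gives
$$\mathbb E\|Wg\|^{2q}\ge(2q-1)!!\,\mathbb E\|W\|^{2q}\ge(q/e)^q\,\mathbb E\|W\|^{2q}.$$
Thus $\mathbb E\|W\|^{2q}\le(e^5p)^q$, and Markov's inequality applies. ∎

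### 2.2 The QLP iteration in a stream

Let $X\in\mathbb R^{n\times k}$ have orthonormal columns, with $\operatorname{rank}(AX)=k$. Put $U_0=X$ and define reduced QR factorizations
$$U_sR_s=AU_{s-1}\quad(s\text{ odd}),\qquad U_sR_s=A^TU_{s-1}\quad(s\text{ even}).$$
Let $A_s=\cdots AA^TA$ be the alternating product with $s$ factors whose rightmost factor is $A$. Since $\ker A_s=\ker A$ for $s\ge1$, each $R_s$ is invertible. By induction,
$$A_sX=U_sT_s,\qquad T_s=R_s\cdots R_1,\qquad R_t=T_tT_{t-1}^{-1}. \tag{2.2}$$

A *prescribed start* is an $X$ known before the stream begins. A *pivoted start* is $X=[e_{j_1},\dots,e_{j_k}]$, where $j_1,\dots,j_k$ are column pivots. They are *$\rho$-greedy* if each chosen column has at least $1/\rho$ times the largest distance of any column from the span of the earlier choices. For $\rho=1$, the matrix $R_2^T$ is the leading $k\times k$ block of $L$ in (1.1) with $P_1=I$.

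A *row stream* presents the rows $a_i^T$ one at a time. An *entry stream* presents each entry once, in an arbitrary order. All passes use the same order.

The *memory* of an algorithm is the number $S\ge1$ of bits carried from one item to the next. In the lower bounds, the algorithm has free random bits and unlimited computation on each item. Its output is a function of its final state and its random bits.

## 3 Algorithms for the triangular factor

### 3.1 A single pass over the rows

By (2.2), it suffices to approximate $T_1$ and $T_2$. These are the triangular factors of selected columns of $A$ and of $A^TA$. The two sketches that [4] uses separately supply one each.

**Algorithm 1** (single-pass L-factor).

*Input:* a row stream for $A$, an integer $k\le\operatorname{rank}A$, and a sketch size $d\ge k$.

1. Take independent sign sketches $\Psi,\Phi_1\in\mathbb R^{d\times m}$ and $\Phi_2\in\mathbb R^{d\times n}$.
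2. In one pass form $Y_0=\Psi A$, $Y_1=\Phi_1A$ and $Y_2=\sum_i(\Phi_2a_i)a_i^T=\Phi_2A^TA$.
3. Form $X$ from the first $k$ QRCP pivots of $Y_0$.
4. Compute the triangular QR factors $\widetilde T_1$ of $Y_1X$ and $\widetilde T_2$ of $Y_2X$.
5. Return the pivots and $\widetilde L=(\widetilde T_2\widetilde T_1^{-1})^T$.

### 3.2 Several passes

Write $A_s$ as a product of *pass factors*.

- In an entry stream these are its $s$ factors $A$ and $A^T$.
- In a row stream there are $\lceil s/2\rceil$ of them: copies of $A^TA$, preceded by one $A$ if $s$ is odd.

One pass can apply a pass factor to each of several stored matrices.

**Algorithm 2** ($p$ passes, $t$ sweeps).

*Input:* a stream for $A$, integers $k\le d$ and $2\le t\le t_*(p)$, and $X$ if it is prescribed.

1. Take independent sign sketches $\Psi,\Phi_{t-1},\Phi_t$.
2. For a pivoted start, form $\Psi A$ in pass 1 and obtain $X$ from its first $k$ QRCP pivots.
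3. For $s=t-1,t$, multiply $\Phi_s$ by the pass factors of $A_s$ from left to right, one per pass. Simultaneously, apply the factors that this will not reach to $X$, from right to left, beginning as soon as $X$ is known. Multiply the two results to get $\Phi_sA_sX$.
4. Compute the triangular QR factor $\widetilde T_s$ of $\Phi_sA_sX$.
5. Return $\widetilde R_t=\widetilde T_t\widetilde T_{t-1}^{-1}$.

Step 3 covers $2p$ pass factors for a prescribed start and $2p-1$ for a pivoted start. This is exactly the condition $t\le t_*(p)$. Algorithm 1 is the pivoted row case $p=1$, $t=2$.

For $d\le\min\{m,n\}$ the costs are as follows.

- Each pass takes $O(mnd)$ operations. The factorizations and the final products take $O((m+n)dk)$.
- The storage is $O((m+n)d)$ numbers. In a row stream it is $O(nd)$, because the $i$-th column of a $d\times m$ sketch can be drawn and discarded with row $i$.
- Suppose $A$ and $X$ have fixed-point entries of $O(\log(mn))$ bits. Omitting the scale $d^{-1/2}$, which cancels, the stored numbers are exact with $O(t\log(mn))$ bits each.

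## 4 Error analysis

**Theorem 4.1.** Let $0<\varepsilon<1$, $\rho=(1+\varepsilon)/(1-\varepsilon)$ and $d\ge C\varepsilon^{-2}(k\ln n+\ln(3/\delta))$. With probability at least $1-\delta$, Algorithm 2 chooses $\rho$-greedy pivots and returns
$$\widetilde R_t=\Delta_tR_t\Delta_{t-1}^{-1}, \tag{4.1}$$
where $\Delta_{t-1}$ and $\Delta_t$ are upper triangular with singular values in $[1-\varepsilon,1+\varepsilon]$.

Consequently, for every interval $J\subseteq\{1,\dots,k\}$ and every $i\le|J|$,
$$\rho^{-1}\le\frac{\sigma_i(\widetilde R_t(J,J))}{\sigma_i(R_t(J,J))}\le\rho. \tag{4.2}$$
In particular, every diagonal entry is accurate within a factor $\rho$. For a prescribed start, $k\ln n$ may be replaced by $k$.

*Proof.* Apply Lemma 2.1 to $\Psi$ and each of the at most $n^k$ subspaces spanned by $k$ columns of $A$. With probability at least $1-\delta/3$, the distance of any column from the span of at most $k-1$ others changes by a factor in $[1-\varepsilon,1+\varepsilon]$. Hence the pivots of $\Psi A$ are $\rho$-greedy for $A$.

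The matrix $X$, and therefore $U_s$, is independent of $\Phi_s$. Let $\Delta_s$ be the triangular QR factor of $\Phi_sU_s$. By Lemma 2.1, its singular values lie in the stated interval with probability at least $1-\delta/3$. Since $\Phi_sA_sX=\Phi_sU_sT_s$, uniqueness of the QR factorization gives $\widetilde T_s=\Delta_sT_s$. Now (2.2) yields (4.1).

For upper triangular matrices, taking the $(J,J)$ block commutes with products and inverses, and it does not increase the norm. This gives (4.2). ∎

Rescaling $\varepsilon$ proves Theorem 1.1(1). If each exact pivot beats its competitors by more than a factor $\rho$, the algorithm finds the exact pivots.

**Corollary 4.2.** Let $\Omega$ have $k$ columns, let $V$ be an orthonormal basis of the range of $A\Omega$, and suppose this range has dimension $k$. One pass over the entries, in any order, gives all singular values of the two-pass matrix $V^TA$ within a factor $\rho$.

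*Proof.* Prescribe an orthonormal basis $X$ of the range of $\Omega$ and take $t=2$. Then $R_2$ and $V^TA$ have the same singular values. ∎

**Remark 4.3.** Neither algorithm of [4] has a guarantee like (4.2).

In Algorithm 3 of [4], take $A=I_n$ and $l_2\le n/16$, where $l_2$ is the number of rows of $\Omega_2$. The matrix that is factored is $(\Omega_2V)^\dagger\Omega_2$. By Lemma 2.2, with probability at least $1-2e^{-l_2/2}$ its singular values are all at least
$$\sigma_{\min}(\Omega_2)/\|\Omega_2V\|\ge\tfrac16\sqrt{n/l_2}.$$
The true L-values equal $1$.

In Algorithm 4 of [4], with $l\le n/2-2$ samples, take $A=\operatorname{diag}(\sigma,1,\dots,1)$ and $\sigma=(n/l)^{1/4}$. The matrix that is factored is $V^TA$. The mean of the inverse Wishart distribution gives $\mathbb E\|V^Te_1\|^2\le\sigma^2l/(n-l-2)$. Hence
$$\mathbb E\|V^TA\|^2\le1+\sigma^2\,\mathbb E\|V^Te_1\|^2\le3,$$
while the true first L-value is $(n/l)^{1/4}$.

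## 5 Lower bounds

### 5.1 A chain of Gaussian matrices

We begin with two lemmas. The first says that a short record of a Gaussian vector reveals little about a projection whose possible directions span a large volume.

**Lemma 5.1.** Let $g$ be a standard Gaussian vector with $\mathsf I(g;\mathcal F)\le K$, where $K>0$. Let $W_1,\dots,W_b$ be random matrices with $q$ columns each, and put $W=[W_1,\dots,W_b]$. Assume:

- (a) given $\mathcal F$, the matrix $W$ is independent of $g$, and all $W_i$ have the same law;
- (b) $W_1$ has orthonormal columns and is independent of $g$;
- (c) $-\mathbb E\ln\operatorname{vol}(W)\le qb\theta$.

Then, with $\kappa=K/(qb)$,
$$\mathsf I(W_1^Tg;\mathcal F,W_1)\le q(\kappa+\sqrt\kappa+\theta).$$

*Proof.* Put $\nu=qb$, $\mathcal G=(\mathcal F,W)$ and $h_0=\frac12\ln(2\pi e)$. Write $W=QT$ and $\xi=Q^Tg$. By (a), $\mathsf I(g;\mathcal G)\le K$. By data processing, the conditional law of $\xi$ given $\mathcal G$ has mean relative entropy at most $K$ with respect to $N(0,I_\nu)$.

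Apply (2.1) conditionally to $f=-\sqrt\kappa\,\|\xi\|^2$ and average. This gives
$$-\sqrt\kappa\,\mathbb E\|\xi\|^2\le K-\tfrac\nu2\ln(1+2\sqrt\kappa)\le2\nu\kappa-\nu\sqrt\kappa .$$
So $\mathbb E\|\xi\|^2\ge\nu(1-2\sqrt\kappa)$, and
$$h(\xi\mid\mathcal G)\ge\tfrac\nu2\ln(2\pi)+\tfrac12\mathbb E\|\xi\|^2-K\ge\nu(h_0-\kappa-\sqrt\kappa).$$
Since $W^Tg=T^T\xi$, subadditivity together with (a) and (c) gives
$$b\,h(W_1^Tg\mid\mathcal F,W_1)\ge h(W^Tg\mid\mathcal G)\ge\nu(h_0-\kappa-\sqrt\kappa-\theta).$$
Finally, $h(W_1^Tg)=qh_0$ by (b). ∎

The second lemma converts little information back into large volume.

**Lemma 5.2.** Let $r$ and $b=\beta r$ be positive even integers with $\beta\le1/4$. Let $u$ be uniform on the unit sphere of $\mathbb R^r$, with $\mathsf I(u;\mathcal F)\le r\iota$. Given $\mathcal F$, draw $u^{(1)},\dots,u^{(b)}$ independently from the conditional law of $u$. Then
$$-\mathbb E\ln\operatorname{vol}[u^{(1)},\dots,u^{(b)}]\le b\,\frac{\iota+\sqrt\beta}{1-2\beta}.$$

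*Proof.* The volume is $\prod_i\phi_i$, where $\phi_i$ is the distance of $u^{(i)}$ from the span of its predecessors. By data processing, the mutual information between $u^{(i)}$ and its predecessors is at most $r\iota$.

Under the product of these two marginal laws, $\phi_i^2$ stochastically dominates a $\mathrm{Beta}(\frac{r-b}2,\frac b2)$ variable. Put $\lambda=r-b-2\ge r(1-2\beta)$. Under that product law,
$$\mathbb E\,\phi_i^{-\lambda}\le\binom{r/2-1}{b/2}\le(e/\beta)^{\beta r/2}\le e^{r\sqrt\beta}.$$
By (2.1), under the joint law, $-\lambda\,\mathbb E\ln\phi_i\le r(\iota+\sqrt\beta)$. Summing over $i$ completes the proof. ∎

Let $r$ be a power of $4$. The *chain stream* consists of the following independent items:

- standard Gaussian $r\times r$ matrices $\Gamma_1,\dots,\Gamma_{2p-1}$;
- a uniform index $j\in\{1,\dots,r\}$;
- a uniform vector $y\in\{\pm r^{-1/2}\}^r$.

They arrive from the middle outward:
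$$\Gamma_p;\quad\Gamma_{p-1},\Gamma_{p+1};\quad\dots;\quad\Gamma_1,\Gamma_{2p-1};\quad j,y.$$
We call these groups levels $p,p-1,\dots,0$. Put $u_0=e_j$ and $v_0=y$. For $1\le a<p$, let $u_a$ and $v_a$ be the unit vectors in the directions of $\Gamma_au_{a-1}$ and $\Gamma_{2p-a}^Tv_{a-1}$. Finally, let
$$z=v_{p-1}^T\Gamma_pu_{p-1}\sim N(0,1).$$

**Theorem 5.3.** Let $\beta\le1/(4p)$ be such that $b=\beta r$ is a positive even integer. Suppose a $p$-pass algorithm for the chain stream has memory $S$ with $pS\le\beta^3r^2$. Then its output $Z$ satisfies $\mathsf I(z;Z)\le12p\sqrt\beta$.

*Proof.* The random bits are independent of $z$, so it suffices to prove the bound with them fixed. Give each item to its own player. The players run the algorithm, each writing the memory state on a common board after their turn.

In addition, for $0\le a<p$, the two players of level $a$ write $u_a$ and $v_a$ just before level $a$ is read in pass $a+1$. They can do so because $u_{a-1}$ and $v_{a-1}$ are already on the board. Let $\mathcal F_a$ be the board just before this announcement, and let $\mathcal F_p$ be the final board. We use three facts.

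(i) *Given the board at any time, the items are independent.* Each new entry is a function of the earlier board and one item. Conditioning on it therefore changes the law of that item only.

(ii) *For $a\ge1$, an item of level $a$ has the same conditional law given $\mathcal F_a$ as given $\mathcal F_{a-1}$.* Between these times, only levels $a-1,\dots,0$ and $p,\dots,a+1$ write.

(iii) *For $a\ge1$, an item of level $a$ has mutual information at most $K=pS$ with $\mathcal F_{a-1}$.* Its owner has so far written only $a$ memory states. The board is determined by these states and the other items, which are independent of this item.

We claim that for $0\le a<p$, given $\mathcal F_a$, one can couple $b$ copies of the conditional law of $u_a$ so that $-\mathbb E\ln\operatorname{vol}\le b\theta_a$, and likewise for $v_a$. Here
$$\theta_0=0,\qquad\theta_a=\frac{\theta_{a-1}+3\sqrt\beta}{1-2\beta}.$$

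For $a=0$, the board is independent of $(j,y)$. Take $b$ cyclic shifts of $e_j$, and the entrywise products of $y$ with $b$ columns of a $\pm1$ Hadamard matrix. Both families are orthonormal and have the required marginals.

Suppose the claim holds for $a-1$. Given $\mathcal F_{a-1}$, draw the copies $u^{(i)}$ of $u_{a-1}$ independently of the items. Apply Lemma 5.1 with $g=\operatorname{vec}\Gamma_a$, $\mathcal F=\mathcal F_{a-1}$ and $W_i=u^{(i)}\otimes I_r$.

By (i), the triple $(g,\mathcal F,u^{(1)})$ has the law of $(g,\mathcal F,u_{a-1})$. Since $u_{a-1}$ is independent of $\Gamma_a$, hypothesis (b) holds. Also $\operatorname{vol}(W)=\operatorname{vol}[u^{(1)},\dots,u^{(b)}]^r$, and $\kappa=K/(rb)\le\beta$ by (iii). Using (i) and (ii) for the equality below, we obtain
$$\mathsf I(u_a;\mathcal F_a)\le\mathsf I(\Gamma_au_{a-1};\mathcal F_a)=\mathsf I(\Gamma_au_{a-1};\mathcal F_{a-1},u_{a-1})\le r(2\sqrt\beta+\theta_{a-1}).$$
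The vector $u_a$ is uniform on the sphere, so Lemma 5.2 proves the claim for $u_a$. The argument for $v_a$ is identical. Since $(1-2\beta)^p\ge1/2$, we get $\theta_{p-1}\le6(p-1)\sqrt\beta$.

Now, given $\mathcal F_{p-1}$, draw the families for $u_{p-1}$ and $v_{p-1}$ independently. Apply Lemma 5.1 with $g=\operatorname{vec}\Gamma_p$, $q=1$, and the $b^2$ vectors $u^{(i)}\otimes v^{(i')}$. By (i), each has the conditional law of $u_{p-1}\otimes v_{p-1}$, and (b) holds as before.

The volume of these vectors is the $b$-th power of the product of the two volumes. So (c) holds with $\theta=2\theta_{p-1}$, and $\kappa=K/b^2\le\beta$. Using (i) and (ii) once more,
$$\mathsf I(z;Z)\le\mathsf I(z;\mathcal F_p)\le2\sqrt\beta+2\theta_{p-1}\le12p\sqrt\beta.\qquad∎$$

We next pass to finite precision. Obtain $M_a$ from $r^{-1/2}\Gamma_a$ by clipping each entry to $[-3,3]$ and rounding it to a multiple of $r^{-4}$. Put
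$$\zeta=\sqrt r\;y^TM_{2p-1}\cdots M_1e_j.$$
Call an input *regular* if $\|M_a\|\le3$ and $\|M_{a'}\cdots M_a\|\le21\sqrt p$ for all $a\le a'$.

**Corollary 5.4.** Let $0<\gamma\le1/2$ and $r\ge C(p/\gamma)^3$. Let $\mathcal E$ be a set of inputs of probability at most $\gamma/100$. Suppose that on each regular input outside $\mathcal E$, a $p$-pass algorithm answers, with probability at least $2/3$, "0" if $|\zeta|\le2\gamma$ and "1" if $|\zeta|\ge1/2$. Then $S\ge c\gamma^6r^2/p^7$.

*Proof.* Put $\Lambda=e^3\sqrt p$. By Lemmas 2.2 and 2.3 and concentration of $\chi_r$, the following hold outside an event of probability at most $Cp^2e^{-cr/p^2}\le\gamma/100$:

- each $r^{-1/2}\Gamma_a$ has norm at most $5/2$;
- each product of consecutive such matrices has norm at most $\Lambda$;
- each $\|\Gamma_au_{a-1}\|/\sqrt r$ and $\|\Gamma_{2p-a}^Tv_{a-1}\|/\sqrt r$, for $1\le a<p$, is within $1/(8p)$ of $1$.

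Then no clipping occurs, and rounding changes each factor by at most $r^{-3}$ in norm. Expanding in the rounding errors, it changes each product by at most
$$\Lambda\big((1+\Lambda r^{-3})^{2p}-1\big)\le r^{-2}.$$
Hence the input is regular, and $|\zeta-\omega z|\le\gamma/4$ for some $\omega\in[3/4,4/3]$. Thus $E_0=\{|z|\le\gamma\}$ implies $|\zeta|\le2\gamma$, and $E_1=\{|z|\ge1\}$ implies $|\zeta|\ge1/2$.

Each $E_i$ has probability at least $\gamma/2$, and all excluded inputs together have probability at most $\gamma/50$. So the answer $Z$ satisfies $\mathbb P(Z=1\mid E_0)<0.4$ and $\mathbb P(Z=1\mid E_1)>0.6$. Pinsker's inequality gives
$$\mathsf I(z;Z)\ge\sum_{i=0}^1 2\,\mathbb P(E_i)\big(\mathbb P(Z=1\mid E_i)-\mathbb P(Z=1)\big)^2\ge\gamma/50.$$
Let $\beta$ be the largest power of $2$ strictly below $(\gamma/(600p))^2$. Then $\beta r$ is a positive even integer and $12p\sqrt\beta<\gamma/50$. Theorem 5.3 forces $pS>\beta^3r^2$. ∎

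### 5.2 One sweep too many

**Theorem 5.5.** Let $t>t_*(p)$ and $\alpha\ge1$. A $p$-pass algorithm that approximates $R_t(1,1)$ within a factor $\alpha$ on $n\times n$ inputs, with probability at least $2/3$, has $S\ge n^2/(C^t\alpha^{20})$.

This holds for $k=1$ and entries of $O(\log n)$ bits. It holds for the prescribed start $X=e_1$, and for the pivoted start even when the pivot column is more than twice as long as every other column.

*Proof.* Choose a power of two $1/\gamma\in[4\alpha^216^t,8\alpha^216^t)$ and put $w=\gamma^{-2}$. Let $\tau=t$ for a pivoted start and $\tau=t-1$ for a prescribed start. Form a list $N_1,\dots,N_{\tau-1}$ by appending identity matrices to the appropriate list below:

- entry stream: $M_1,M_2,\dots,M_{2p-1}$;
- row stream, pivoted: $M_1,I,M_2,I,\dots,M_{2p-1},I$;
- row stream, prescribed: $I,M_1,I,M_2,\dots,I,M_{2p-1},I$.

These lists have lengths $2p-1$, $4p-2$ and $4p-1$. They fit because $t>t_*(p)$.

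Take coordinate layers $-1,0,\dots,\tau$. Layer $-1$ has dimension $1$, the last two layers have dimension $wr$, and the others have dimension $r$. Let $J=w^{-1/2}\mathbf 1_w\otimes I_r$, so that $J^TJ=I$. Define maps $B_a$ from layer $a-1$ to layer $a$ by
$$B_0=10e_j,\quad B_a=N_a\ \ (1\le a\le\tau-2),\quad B_{\tau-1}=JN_{\tau-1},\quad B_\tau=\mathbf 1_{wr}(Jy)^T.$$
Let $H$ be the symmetric block tridiagonal matrix with these subdiagonal blocks and zero diagonal blocks. Separating the even and odd layers writes $H$ as $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$.

For a pivoted start, let the even layers index the columns of $A$, and let $x=e_j$ in layer $0$. For a prescribed start, let the odd layers index the columns, and let $x$ be the unit vector of layer $-1$, placed first.

Each entry of $A$ depends on at most one item of the chain stream. In the row cases the same is true of each row, because of the inserted identities. So the chain stream can be converted into a stream for $A$, in a fixed order, with no extra memory.

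Assume the input is regular. The rows and columns of $B_\tau$ have norm $1$. Hence column $x$ of $A$ has norm at least $10$, and every other column has norm at most $\sqrt{18}<5$. In both cases the start is $x$, and (2.2) gives
$$R_t(1,1)=\|H^tx\|/\|H^{t-1}x\|.$$

Let $H_0$ be $H$ with $B_\tau$ replaced by zero, so that $\|H_0\|\le16$. Layer $\tau$ is exactly $t$ steps from $x$. Therefore $H^{t-1}x=H_0^{t-1}x$ and $H^tx=H_0^tx+f$, where $f$ lies in layer $\tau$ and is orthogonal to $H_0^tx$. Moreover,
$$\|B_\tau\cdots B_1e_j\|=|\zeta|/\gamma,$$
and $\|f\|$ is this number for a pivoted start, or ten times it for a prescribed start.

Since $\|H_0x\|\ge10$, Jensen's inequality gives $10\le\|H_0^{t-1}x\|\le16^{t-1}$. It follows that
$$|\zeta|\le2\gamma\ \Rightarrow\ R_t(1,1)\le\sqrt{16^2+2^2}<17,$$
$$|\zeta|\ge\tfrac12\ \Rightarrow\ R_t(1,1)\ge\frac1{2\gamma16^{t-1}}\ge32\alpha^2.$$
An approximation within a factor $\alpha$ separates these cases.

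The order of $H$ is at most $3wr$. Take the largest power of four $r\le n/(3w)$, and pad $A$ with zeros. Corollary 5.4 gives $S\ge c\gamma^{10}n^2/p^7$, which implies the claim because $p\le t$. If $n$ is too small for $r\ge C(p/\gamma)^3$, then $n\le Cp^3\gamma^{-5}$, and the claimed bound is below one bit for a large enough constant. ∎

**Corollary 5.6.** Fix $t\ge2$ and a constant approximation factor greater than $1$. The least number of passes that computes $R_t(1,1)$ on $n\times n$ inputs in $o(n^2)$ bits is given below. That many passes need only $n\operatorname{polylog}n$ bits.

| | row stream | entry stream |
|---|---|---|
| pivoted start | $\lceil(t+2)/4\rceil$ | $\lceil(t+1)/2\rceil$ |
| prescribed start | $\lceil t/4\rceil$ | $\lceil t/2\rceil$ |

Here the pivot may be greedy up to any fixed factor in $(1,2]$. In particular, the ordinary L-values ($t=2$) take one pass over the rows but two passes over arbitrarily ordered entries.

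### 5.3 Pivoting in the second factorization

If $P_1$ in (1.1) is chosen by QRCP, the first L-value $l_{11}$ is the largest row norm of $R$. In this subsection pivoting is exact, with ties broken by the lowest index.

**Theorem 5.7.** Suppose a $p$-pass row-stream algorithm approximates this $l_{11}$ within a factor $\alpha$, with probability at least $2/3$, on $n\times n$ inputs with $O(\log n)$-bit entries. Then
$$S\ge\frac{cn^2}{\alpha^{20}p^{39}\log^2n}.$$

*Proof.* Choose powers of two
$$\mu\in[43p^{3/2},86p^{3/2}),\qquad1/\gamma\in[32\alpha^2\mu^2,64\alpha^2\mu^2).$$
We may assume $1/\gamma\le n$, since otherwise the claim is trivial. Put $w=\gamma^{-2}$ and $\ell=2\ln(200n/\gamma)=O(\log n)$. Choose a power of four $N\in[w\ell,4w\ell)$, and put $\lambda=1/(2\mu\sqrt N)$.

Let $D$ be block lower bidiagonal, with $2p+1$ diagonal blocks $I_r$ and subdiagonal blocks $-I,-M_1,\dots,-M_{2p-1}$. Let $E$ be $D^T$ with its $j$-th column set to zero. Let $f$ have last block $y$ and all other blocks zero. Define
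$$A=\big[\,I_N\otimes E,\ \ \lambda(\mathbf 1_N\otimes f)\mathbf 1_{wr}^T\,\big].$$
Both dimensions of $A$ are at most $4pNr$. Take the largest power of four $r\le n/(4pN)$ and pad with zeros.

In each copy of $E$, the first block row depends only on $j$, and each later block row depends on at most one $M_a$. The last block row depends on none of them, and it is the only one that meets $y$. Thus each row of $A$ depends on at most one item of the chain stream.

Assume the input is regular. The nonzero blocks of $D^{-1}$ are identities or products of consecutive $M_a$, so $\|D\|\le4$ and $\|D^{-1}\|\le\mu$. The orthogonal complement of the range of $E$ is spanned by $x=D^{-1}e_j$, and
$$1\le\|x\|\le\mu,\qquad f^Tx=\zeta/\sqrt r.$$

Each nonzero column of $I_N\otimes E$ has distance at least $1/\mu$ from the span of the others. The last $wr$ columns of $A$ have norm $1/(2\mu)$. Hence QRCP first selects all nonzero columns of $I_N\otimes E$, in an order that does not depend on $y$.

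Each resulting column $q$ of $Q_0$ is supported on one of the $N$ copies. Its restriction $\bar q$ to that copy is a unit vector independent of $y$. The corresponding row of $R$ has squared norm
$$\|q^TA\|^2\le16+wr\lambda^2(\bar q^Tf)^2.$$
By Hoeffding's inequality and a union bound, all these vectors satisfy $r(\bar q^Tf)^2\le\ell$ outside a set $\mathcal E$ of probability at most $2ne^{-\ell/2}=\gamma/100$. Since $w\lambda^2\ell\le1$, these rows of $R$ then have norm at most $5$.

After these steps, the last $wr$ columns have a common residual, of norm $\lambda\sqrt N\,|f^Tx|/\|x\|$. So $R$ has at most one more nonzero row, and its norm is
$$\frac{|\zeta|}{2\gamma\mu\|x\|}.$$
If $|\zeta|\le2\gamma$, then $l_{11}\le5$. If $|\zeta|\ge1/2$, then $l_{11}\ge1/(4\gamma\mu^2)\ge8\alpha^2$.

Corollary 5.4 and $r\ge cn/(pw\ell)$ now give $S\ge c\gamma^{10}n^2/(p^9\ell^2)$. This is the claim, because $1/\gamma=O(\alpha^2p^3)$. If $n$ is too small for the corollary to apply, then $n\le Cp^4\gamma^{-5}\ell$, and the claimed bound is below one bit for a small enough constant. ∎

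Theorems 5.5 and 5.7 complete the proof of Theorem 1.1.

**Remark 5.8.** With $n\operatorname{polylog}n$ bits and constant $\alpha$, Theorem 5.7 forces $n^{1/39-o(1)}$ passes. With $P_1=I$, one pass over the rows suffices even for the exact first pivot, since the column norms can be accumulated exactly. The power method estimates $\sigma_1(A)$ within a factor $2$ in $O(\log n)$ passes. Thus the second pivoting makes the first L-value much harder to obtain from a stream than the singular value it estimates.

## 6 Conclusions

One pass over the rows determines the leading L-values of every matrix to relative accuracy. In general, a pass is worth exactly four sweeps for row streams and two for entry streams, and choosing the first pivots costs half a pass. Pivoting in the second factorization rules out nearly linear memory unless polynomially many passes are made.

The algorithms return the pivots and the triangular factor, but not the orthogonal factors. Their analysis assumes exact arithmetic. Since $A_sX$ can be ill conditioned, a floating-point implementation needs separate study. The exponents of $\alpha$ and $p$ in the lower bounds have not been optimized.

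## References

1. G. W. Stewart, The QLP approximation to the singular value decomposition, *SIAM J. Sci. Comput.* 20 (1999), 1336–1348.
2. D. A. Huckaby and T. F. Chan, On the convergence of Stewart's QLP algorithm for approximating the SVD, *Numer. Algorithms* 32 (2003).
3. N. Wu and H. Xiang, Randomized QLP algorithm and error analysis, arXiv:1811.09334.
4. H. Ren and Z.-J. Bai, Single-pass randomized QLP decomposition for low-rank approximation, arXiv:2011.06855.
5. J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher, Practical sketching algorithms for low-rank matrix approximation, *SIAM J. Matrix Anal. Appl.* 38 (2017).
6. C. Chang and Y. Yang, Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations, arXiv:2603.26298.
7. E. K. Bjarkason, Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views, arXiv:1804.07531.
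8. W. Yu, Y. Gu, J. Li, S. Liu and Y. Li, Single-pass PCA of large high-dimensional data, *IJCAI*, 2017.
9. J. A. Duersch and M. Gu, Randomized QR with column pivoting, arXiv:1509.06820.
10. V. Rokhlin and M. Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, *Proc. Natl. Acad. Sci. USA* 105 (2008).
11. V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff and L. F. Yang, Matrix norms in data streams: faster, multi-pass and row-order, *ICML*, 2018.
12. A. Bakshi and S. Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, arXiv:2304.03191.
13. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
14. N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.* 22 (1993).
15. V. Guruswami and K. Onak, Superlinear lower bounds for multipass graph processing, *Algorithmica* 76 (2016).
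16. M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra, Topology dependent bounds for FAQs, arXiv:2003.05575.
17. Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
19. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.
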